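# A QUASI-POLYNOMIAL BOUND ON THE EXPECTED NUMBER OF OPTIMAL ACTIVE SETS IN PERTURBED PARAMETRIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Consider a smooth nonconvex program with $m$ inequality constraints, depending on $d$ parameters. Let $N$ bound its dimensions, its domain, its derivatives up to third order, and the reciprocal of a noise level. After small random affine functions are added to the objective and constraints, the expected number of active sets of globally optimal solutions, over the entire parameter cube, is at most $N^{O(d\log(m+d))}$. Solutions are assumed interior to the ambient domain. No constraint qualification is needed, and integer variables are allowed. If only solutions that are calm with constant $N$ are counted, the bound also covers equality constraints and requires only a random tilt and right-hand side. For convex programs that count is at most $N^{O(d)}$. The proof rests on Rockafellar's second-order necessary condition for degenerate solutions.

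Key words: Parametric Programming, Marginal Values, Second-Order Conditions, Smoothed Analysis.

## 1. Introduction

Let $X\subset \mathbf R^n$ be compact and let $m,d\ge1$. We study the family of problems

$$
(\mathrm P_{u,v,\theta})\qquad
\begin{aligned}
&\text{minimize } f_0(x,\theta)-v\cdot x \quad\text{over all } x\in X\\
&\text{satisfying } f_i(x,\theta)+u_i\ \begin{cases}\le 0 & \text{for } i=1,\dots,s,\\ =0&\text{for } i=s+1,\dots,m,\end{cases}
\end{aligned}
$$

with optimal value $p(u,v,\theta)$. The pair $(u,v)$ is noise, drawn once. The parameter $\theta$ then runs over all of $[0,1]^d$. Optimality always means global optimality.

We allow $n_0$ of the coordinates to be continuous and the others to take only integer values on $X$. A point of $X$ is *interior* if all nearby points with the same integer coordinates belong to $X$. We count only interior solutions, so restrictions on the continuous variables that may become binding should be listed among the $f_i$. The *regime* of a solution is the pair formed by its integer coordinates and its set of active constraints. Without integer variables, a regime is just an active set.

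We write $|\cdot|$ for the Euclidean and operator norms and $\|\cdot\|$ for the maximum norm. Logarithms are to base 2, and $C$ denotes absolute constants. Let $X^+$ be the set of points within distance 1 of $\operatorname{co}X$. The data are assumed to be *$N$-bounded*:

$$
\begin{gathered}
N\ge n+m+d+100,\qquad |x|\le N \text{ on } X,\\
|f_i|,\ |\nabla f_i|,\ |\nabla^2 f_i|,\ \operatorname{Lip}(\nabla^2 f_i)\le N\quad\text{on } X^+\times[-2,3]^d .
\end{gathered}
\tag{1.1}
$$

Gauvin [6] and Rockafellar [15] estimated the marginal values of $p$ at a given parameter by Lagrange multipliers. These multipliers vanish off the active set, and the equations they satisfy change when the regime changes. The number of regimes therefore measures how many systems of equations are needed to describe solutions and marginal values throughout a family. It also governs the size of explicit parametric solutions such as those of [2].

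This number can be exponential even for linear programs with one parameter (Murty [14]). Under random perturbation, polynomial bounds are known for several special structures:

- two-dimensional shadows of polyhedra (Spielman and Teng [17], Kelner and Spielman [10]);
- the lasso path (Li and Singer [11]);
- Pareto sets of discrete problems (Beier and Vöcking [1], Röglin and Teng [16], Moitra and O'Donnell [13], Brunsch and Röglin [4]).

For general nonlinear programs, Spingarn and Rockafellar [18] proved nondegeneracy for almost every perturbation of a sufficiently smooth problem. Such a result says nothing about regimes that occupy very small sets of parameters. Moreover, degeneracy cannot in general be removed from all members of a family at once; see [9]. Algebraic counts, such as that in [3], are exponential in the dimension, and the smoothed analysis in [5] concerns iteration counts. We know of no earlier subexponential bound on the number of regimes for general nonconvex programs.

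Our first theorem needs no constraint qualification. In particular, $p$ may be discontinuous and multipliers may fail to exist.

**Theorem 1.** *Assume (1.1) and $s=m$. Let $(u,v)$ be uniform on $[-\sigma,\sigma]^{m+n}$, where $1/N\le\sigma\le1$. Consider the problems*

$$
\text{minimize } f_0(x,\theta)-v\cdot x \ \text{ over } x\in X,\qquad f_i(x,\theta)-v\cdot x+u_i\le0\quad(i=1,\dots,m).
\tag{1.2}
$$

*The expected number of regimes of interior optimal solutions, as $\theta$ ranges over $[0,1]^d$, is at most $N^{Cd\log(m+d)}$.*

The same bound follows for independent Gaussian affine perturbations (Corollary 1).

If the gradients of the constraints are left unperturbed, we use the *calmness* condition

$$
p(u',v,\theta)\ge p(u,v,\theta)-N\|u'-u\|\quad\text{for all } u'. \tag{1.3}
$$

**Theorem 2.** *Assume (1.1), and let $(u,v)$ be as in Theorem 1. Count the regimes of interior optimal solutions of $(\mathrm P_{u,v,\theta})$, over all $\theta\in[0,1]^d$ at which (1.3) holds.*

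(a) *The expected count is at most $N^{Cd\log(m+d)}$.*

(b) *It is at most $N^{Cd}$ if $n_0=n$, $X$ is convex, $f_0,\dots,f_s$ are convex in $x$, and $f_{s+1},\dots,f_m$ are affine in $x$.*

Suppose that $p$ is finite and $N$-Lipschitz in $u$ for $\|u\|\le2\sigma$. Since the objective varies by at most $N^2$ on $X$, condition (1.3) then holds for every $\theta$, with $N^3$ in place of $N$. The Mangasarian–Fromovitz condition and the weaker second-order qualification of [15] both give local Lipschitz continuity, but they do not by themselves bound the constant.

A count over a whole family must include its degenerate solutions, and this is where [15] enters. At a calm solution with active set $I$, some multiplier makes the Hessian of the Lagrangian positive semidefinite on a subspace of codimension at most $|I|$, orthogonal to the active gradients. In Section 3 we deduce that a near rank deficiency of $\beta$ costs at most $2\beta$ coordinates in describing nearby solutions, however large $n$ is. Section 4 shows that, outside an event of small probability, the amount of degeneracy is halved each time the scale is reduced by a fixed power of $N$. Both steps use a shift of the parameters constructed in Section 2. Section 5 completes the proofs and applies them to marginal values.

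We do not know whether the logarithm in the nonconvex bounds can be removed. Our constants are large, so the specialized bounds cited above remain sharper in their own settings. No algorithm for finding global solutions is claimed.

## 2. Calm solutions and a shift of the parameters

In Sections 2–4 there is no parameter $\theta$, and (1.1) is assumed with $d=0$. Let $r_u(x)$ be the vector of violations. Its components are $\max\{0,f_i(x)+u_i\}$ for $i\le s$ and $f_i(x)+u_i$ for $i>s$.

A triple $(u,v,x)$ is a *calm solution* if $x$ is interior, $r_u(x)=0$, and

$$
f_0(x')-v\cdot x'+N\|r_u(x')\|\ge f_0(x)-v\cdot x\quad\text{for all } x'\in X. \tag{2.1}
$$

Every $x'\in X$ is feasible for $u-r_u(x')$. Hence (2.1) is equivalent to the optimality of $x$ together with (1.3).

We denote the slacks by $t_i=-f_i(x)-u_i\ge0$ and the active set by $I=\{i\mid t_i=0\}$. The symbol $D$ means differentiation in the continuous variables, and $\hat v$ is the continuous part of a vector $v$.

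The following is the condition of [15, Theorem 8], with a bound on the multiplier. We include a proof by the usual quadratic penalty in order to obtain that bound.

**Proposition 1.** *For a calm solution there are $y\in\mathbf R^I$ with $|y|\le2N$ and a subspace $M\subset\mathbf R^{n_0}$ with $\dim M\ge n_0-|I|$, such that $l=f_0+\sum_{i\in I}y_if_i$ satisfies $Dl(x)=\hat v$ and*

$$
Df_i(x)\cdot a=0\quad(i\in I),\qquad a\cdot D^2l(x)a\ge0\qquad\text{for all } a\in M.
$$

**Proof.** Let $x^k$ minimize $f_0(x')-v\cdot x'+|x'-x|^4+\frac k2|r_u(x')|^2$ over $X$. By (2.1),

$$
|x^k-x|^4+\tfrac k2|r_u(x^k)|^2\le N|r_u(x^k)|.
$$

Thus $y^k=kr_u(x^k)$ has norm at most $2N$, and $x^k\to x$. For large $k$ the point $x^k$ is interior, has the same integer part as $x$, and satisfies the constraints outside $I$ strictly. With $l_k=f_0+\sum_I y_i^kf_i$, stationarity gives $Dl_k(x^k)\to\hat v$.

Let $M^k$ be the orthogonal complement of the vectors $Df_i(x^k)$, $i\in I$. A step $\delta a$ with $a\in M^k$ changes each of these $f_i$ by $O(\delta^2)$. It therefore changes the quadratic penalty by $\frac12\delta^2\sum_I y_i^k\,a\cdot D^2f_i(x^k)a+o(\delta^2)$. Minimality gives

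$$
a\cdot D^2l_k(x^k)a\ge-12|x^k-x|^2|a|^2\quad\text{for } a\in M^k.
$$

Pass to a subsequence along which $y^k$ and $M^k$ converge. ∎

Put

$$
c=N^{-6},\qquad\gamma=N^{-12},\qquad \varphi_I(x)=c|x|^2+\gamma\sum_{i\in I}f_i(x).
$$

The Hessian of $\varphi_I$ differs from $2c$ times the identity by at most $\gamma N^2$. The *shifted parameter* of a calm solution is $(u,w)$, where

$$
w=v+\nabla\varphi_I(x).
$$

The shift depends on the solution. Its effect is to add a little curvature to the objective and to raise each active multiplier by $\gamma$.

When two calm solutions are compared, the second is marked by primes, and $\Delta x=x'-x$, and so on.

**Proposition 2.** *Any two calm solutions satisfy*

$$
\Delta v\cdot\Delta x\ge-2N\|\Delta u\|, \tag{2.2}
$$

$$
|\Delta x|^2+\sum_{i\in I\triangle I'}(t_i+t_i')\le N^{19}\big(\|\Delta w\|^2+\|\Delta u\|\big). \tag{2.3}
$$

**Proof.** We have $\|r_u(x')\|\le\|\Delta u\|$ and $\|r_{u'}(x)\|\le\|\Delta u\|$. Adding the two instances of (2.1) gives (2.2). By Taylor's formula,

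$$
\begin{aligned}
-\nabla f_i(x)\cdot\Delta x&\ge t_i'+\Delta u_i-\tfrac N2|\Delta x|^2&&(i\in I),\\
\nabla f_i(x')\cdot\Delta x&\ge t_i-\Delta u_i-\tfrac N2|\Delta x|^2&&(i\in I').
\end{aligned}
$$

Together with (2.2), these yield

$$
\Delta w\cdot\Delta x\ge(2c-\gamma N^2)|\Delta x|^2+\gamma\sum_{I\triangle I'}(t_i+t_i')-3N\|\Delta u\|.
$$

The left side is at most $\frac c2|\Delta x|^2+\frac N{2c}\|\Delta w\|^2$. Rearranging and dividing by $\gamma$ proves (2.3). ∎

Let $\mathcal F$ be any set of calm solutions. For $\omega\in\mathbf R^{m+n}$, let $\mathcal N_\varepsilon(\omega)$ be the number of regimes of members of $\mathcal F$ with $\|(u,v)-\omega\|<\varepsilon$. Define $\widetilde{\mathcal N}_\varepsilon(\omega)$ in the same way, using $(u,w)$.

By a *cube* we mean an axis-parallel cube in $\mathbf R^{m+n}$ with arbitrary center and half-side at least $1/N$. The symbol $E_\Omega$ denotes the average over a cube $\Omega$.

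The next result shows that the shift loses almost no volume, even for neighborhoods of very thin sets. The idea is a lattice version of Minty's parameterization of monotone relations [12], and is related to Jensen's lemma [8].

**Proposition 3.** *Let $\Omega$ be a cube, and let $\widetilde\Omega$ be obtained by increasing its half-side by $N^{-4}$. If $0<\rho\le1/N$ and $\varepsilon=N^{-12}\rho^2$, then*

$$
E_\Omega\,\mathcal N_\varepsilon\le(1+4N^{-2})\,E_{\widetilde\Omega}\,\widetilde{\mathcal N}_\rho .
$$

**Proof.** Fix a regime, with active set $I$, and consider only the members of $\mathcal F$ that have it. Let $U$ be the open $\varepsilon$-neighborhood of their parameters and $\widetilde U$ the open $\rho$-neighborhood of their shifted parameters, both in the maximum norm.

Put $\eta=N^{-3}$. For $q\in\mathbf R^n$, let $U_q$ be the $\varepsilon$-neighborhood of the parameters of those members with $\|x-q\|<(1-\eta)\rho/2$. For a given $x$, a uniformly translated copy of $\rho\mathbf Z^n$ contains such a $q$ with probability $(1-\eta)^n$. By Fubini's theorem some translate $\mathcal L$ satisfies

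$$
\sum_{q\in\mathcal L}\operatorname{vol}(\Omega\cap U_q)\ge(1-\eta)^n\operatorname{vol}(\Omega\cap U). \tag{2.4}
$$

If $U_q\ne\emptyset$, then $q\in X^+$. Translate $\Omega\cap U_q$ by $(0,\nabla\varphi_I(q))$. The result lies in $\widetilde\Omega\cap\widetilde U$, because $|\nabla\varphi_I(q)|\le N^{-4}$ and $\varepsilon+3c\sqrt n\rho<\rho$.

We claim that these translates are disjoint. Suppose that those for $q\ne q'$ meet, and put $g=\nabla\varphi_I(q')-\nabla\varphi_I(q)$. There are corresponding solutions with $\|\Delta u\|<2\varepsilon$ and $\|\Delta v+g\|<2\varepsilon$. By (2.2),

$$
g\cdot\Delta x\le4N\varepsilon+4N^{3/2}\varepsilon\le N^{-10}\rho^2. \tag{2.5}
$$

On the other hand, the coordinates of $h=q'-q$ are multiples of $\rho$, and $\|\Delta x-h\|<(1-\eta)\rho$. Hence $h\cdot\Delta x\ge\eta|h|^2$ and $|\Delta x|\le N|h|$. Since $|g-2ch|\le\gamma N^2|h|$, we get

$$
g\cdot\Delta x\ge(2c\eta-\gamma N^3)|h|^2\ge N^{-9}\rho^2,
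$$

which contradicts (2.5).

The left side of (2.4) is therefore at most $\operatorname{vol}(\widetilde\Omega\cap\widetilde U)$. Sum over the regimes, and use $(1-\eta)^n\ge1-N^{-2}$ and $\operatorname{vol}\widetilde\Omega\le(1+2N^{-2})\operatorname{vol}\Omega$. ∎

## 3. Estimates in terms of second-order conditions

For every calm solution fix $y$ and $M$ as in Proposition 1. Let $B$ be the matrix with rows $Df_i(x)$, $i\in I$. For $0<\tau\le1$ define

$$
\begin{aligned}
\beta(\tau)&=\text{the number of eigenvalues of } BB^{\mathsf T}\text{ not exceeding }\tau^2,\\
J(\tau)&=\{i\mid 0<t_i\le\tau^2\},\\
\kappa(\tau)&=\beta(\tau)+|J(\tau)|.
\end{aligned}
$$

We call $\kappa(\tau)$ the *degeneracy at scale $\tau$*. It is nondecreasing in $\tau$ and at most $m$.

Put $\lambda_i=y_i+\gamma$ for $i\in I$, and $g_0=f_0+c|\cdot|^2$. Then $|\lambda|\le3N$ and

$$
\hat w=Dg_0(x)+B^{\mathsf T}\lambda,\qquad u_i=-f_i(x)\quad(i\in I). \tag{3.1}
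$$

The Hessian of $g_0+\sum_I\lambda_if_i$ in the continuous variables has norm and Lipschitz constant at most $N^3$. By Proposition 1, its value $H$ at $x$ satisfies

$$
a\cdot Ha\ge c|a|^2\quad\text{for all } a\in M. \tag{3.2}
$$

For two calm solutions with the same regime we use the scaled differences

$$
Z=(\Delta\hat x/\tau,\ \Delta\lambda),\qquad W=(\Delta\hat w/\tau,\ \Delta u_I/\tau^2).
$$

Set $\Gamma=N^{22}$.

**Proposition 4.** *For each calm solution and each $\tau\in(0,1]$ there are a set $R$ of coordinates of $Z$ and a set $T$ of coordinates of $W$, with $|R|=|T|\le2\beta(\tau)$, having the following property. Every calm solution with the same regime and $|\Delta x|\le\tau/\Gamma$ satisfies*

$$
\|Z\|+\|W\|\le\Gamma\big(\|Z_R\|+\|W_{T^c}\|\big). \tag{3.3}
$$

**Proof.** The scaled linearization of (3.1) is the square matrix $A$, of order $P=n_0+|I|$, given by

$$
A(\xi,\zeta)=\big(H\xi+B^{\mathsf T}\zeta/\tau,\ -B\xi/\tau\big).
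$$

Let $Y$ be spanned by the eigenvectors of $BB^{\mathsf T}$ with eigenvalues above $\tau^2$. Since $M\subset\ker B$, the space $V=(M\oplus B^{\mathsf T}Y)\times Y$ has dimension at least

$$
n_0-|I|+2(|I|-\beta(\tau))=P-2\beta(\tau).
$$

Take $z=(a+b,\zeta)\in V$ with $a\in M$ and $b\in B^{\mathsf T}Y$, and put $k=|Az|$. The second block of $Az$ gives $|b|\le k$. Taking the inner product of the first block with $a$ and using (3.2), we get $c|a|\le(1+N^3)k$. The first block then gives $|\zeta|\le k+N^3|a+b|$. Consequently

$$
|z|\le N^{13}|Az|\quad\text{for all } z\in V. \tag{3.4}
$$

We now use the maximal-volume principle (cf. [7]). Among the $2P$ rows of the identity and of $N^{15}A$, choose $P$ whose determinant is largest in absolute value. Denote them by the rows $R$ of the identity and the rows $T^c$ of $N^{15}A$, so that $|R|=|T|$. By Cramer's rule, each of the $2P$ rows is a combination of the chosen ones with coefficients in $[-1,1]$. Hence, for every $z$,

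$$
\max\{\|z\|,N^{15}\|Az\|\}\le N\max\{\|z_R\|,N^{15}\|(Az)_{T^c}\|\}. \tag{3.5}
$$

If $|T|>2\beta(\tau)$, some nonzero $z\in V$ has $(Az)_{T^c}=0$. Then (3.5) gives $|Az|\le N^{-27/2}|z|$, contrary to (3.4). Thus $|T|\le2\beta(\tau)$.

For two solutions with the same regime, (3.1) gives

$$
\begin{aligned}
|\Delta\hat w-H\Delta\hat x-B^{\mathsf T}\Delta\lambda|&\le N^3|\Delta x|^2+N^2|\Delta x|\,\|\Delta\lambda\|,\\
\|\Delta u_I+B\Delta\hat x\|&\le N|\Delta x|^2 .
\end{aligned}
\tag{3.6}
$$

If $|\Delta x|\le\tau/\Gamma$, it follows that $\|W-AZ\|\le N^4\Gamma^{-1}\|Z\|$. Applying (3.5) to $Z$, we obtain

$$
\|Z\|+\|W\|\le N^{17}\big(\|Z_R\|+\|W_{T^c}\|\big)+(N^{17}+1)N^4\Gamma^{-1}\|Z\|.
$$

The last term is at most $\|Z\|/2$, and (3.3) follows. ∎

## 4. Estimates near a random parameter

Put $Q=\Gamma^{62}$. The next proposition says that degeneracy rarely persists from one scale to the next. It treats all calm solutions near the random point simultaneously.

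**Proposition 5.** *Let $0<\tau\le1$, $h=\tau/Q$, $0<\rho\le h^3$, and let $j\ge1$ be an integer. Let $\omega$ be uniform on a cube. The probability that some calm solution satisfies*

$$
\|(u,w)-\omega\|<\rho,\qquad\kappa(\tau)=j,\qquad\kappa(h)\ge j/2 \tag{4.1}
$$

*is at most $N^{-15j}$.*

**Proof.** Consider a calm solution satisfying the last two conditions. Let $Y'\subset\mathbf R^I$ be spanned by the eigenvectors of $BB^{\mathsf T}$ with eigenvalues at most $h^2$. Choose a maximal minor of largest absolute value in a basis matrix of $Y'$. This gives a set $G\subset I$ with $|G|=\beta(h)$ and a basis $(z^i)_{i\in G}$ of $Y'$ such that

$$
\|z^i\|\le1,\qquad z^i_k=\delta_{ik}\quad(k\in G),\qquad|B^{\mathsf T}z^i|\le Nh. \tag{4.2}
$$

The *type* of the solution is $(R,T,G,J,J_1)$, where $R,T$ come from Proposition 4, $J=J(\tau)$ and $J_1=J(h)$. These sets have sizes at most $2j,2j,j,j,j$, so there are at most $N^{7j}$ types. It suffices to bound the probability for one type by $\Gamma^{-j}$.

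Fix a type. Regard $G$ and $J$ as sets of $u$-coordinates, and put

$$
S=T\cup G\cup J,\qquad |S|\le3j.
$$

Measure $w$ in units of $\tau$ and $u$ in units of $\tau^2$. In these scaled coordinates, a displacement of $\rho$ has size at most $h/Q^2$.

Fix the coordinates of $\omega$ outside $S$. Divide the resulting slice of the cube into boxes whose scaled sides lie between $\Gamma^{-5}$ and $\Gamma^{-4}$. Fix one box, and let $\mathcal G$ consist of the solutions of the given type whose shifted parameters are within $\rho$ of some point of the box. We must bound the fraction of the box that they cover.

*All members of $\mathcal G$ have the same regime.* For any two of them, (2.3) gives

$$
|\Delta x|^2+\sum_{I\triangle I'}(t_i+t_i')\le4N^{19}\Gamma^{-4}\tau^2\le\tau^2/\Gamma^2. \tag{4.3}
$$

Their integer parts therefore agree. An index $i\in I\setminus I'$ would have $0<t_i'\le\tau^2$. It would then belong to the common set $J$, which is impossible because $t_i=0$. By symmetry $I=I'$.

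In particular, Proposition 4 applies to every pair in $\mathcal G$, and $J$ is disjoint from $T\cup G$.

*Subdivision of $\mathcal G$.* Record the coordinates $R$ of $(\hat x/\tau,\lambda)$ and the coordinates $G\setminus T$ of $u/\tau^2$. There are $|T\cup G|$ of them, and on $\mathcal G$ each ranges over an interval of length at most $6N$. Cutting these intervals into pieces of length $h$ divides $\mathcal G$ into at most

$$
(\Gamma/h)^{|T\cup G|} \tag{4.4}
$$

classes.

Fix a reference member of one class and compare any other member with it. We have $\|Z_R\|\le h$. We also have $\|W_{T^c}\|\le h$, since every coordinate in $T^c$ is either recorded or outside $S$. Hence (3.3) yields

$$
\|W\|\le2\Gamma h,\qquad|\Delta x|\le N\Gamma h\tau. \tag{4.5}
$$

Use the vectors $z^i$ of the reference member. By (3.6), (4.2) and $h\le1/Q$,

$$
\frac{|z^i\cdot\Delta u_I|}{\tau^2}\le\frac{Nh|\Delta x|+N^2|\Delta x|^2}{\tau^2}\le\frac{\Gamma^3h}{2Q}\qquad(i\in G). \tag{4.6}
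$$

For $i\in J$ we have $|\Delta u_i|\le|\Delta t_i|+N|\Delta x|$. Therefore

$$
\frac{|\Delta u_i|}{\tau^2}\le2\quad(i\in J),\qquad\frac{|\Delta u_i|}{\tau^2}\le\frac{\Gamma^3}{2Q}\quad(i\in J_1). \tag{4.7}
$$

*The volume covered.* Consider the points of the box within $\rho$ of a member of this class. By (4.5)–(4.7), their scaled coordinates are confined to intervals of the following lengths:

- $2\Gamma^3h$ for each coordinate in $T\setminus G$;
- $2\Gamma^3h/Q$ for each coordinate in $G$, once those in $T\setminus G$ are given;
- $2\Gamma^3$ for each coordinate in $J\setminus J_1$;
- $2\Gamma^3/Q$ for each coordinate in $J_1$.

The second item uses $z^i_k=\delta_{ik}$ on $G$. Since $|G|+|J_1|\ge j/2$, the class covers a scaled volume of at most

$$
(2\Gamma^3)^{|S|}\,h^{|T\cup G|}\,Q^{-j/2}.
$$

Multiply by (4.4) and divide by the volume of the box, which is at least $\Gamma^{-5|S|}$. The covered fraction is at most

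$$
\Gamma^{10|S|}Q^{-j/2}\le\Gamma^{30j}\Gamma^{-31j}=\Gamma^{-j}.
$$

This holds for every box in every slice, so Fubini's theorem completes the proof. ∎

Call $\mathcal F$ *closed under relaxation* if a member remains in $\mathcal F$ whenever $u_i$ is decreased for inactive indices $i$.

**Theorem 3.** *Assume (1.1) with $d=0$. For any set $\mathcal F$ of calm solutions and any cube $\Omega$,*

$$
E_\Omega\,\mathcal N_\varepsilon\le1+1/N\qquad\text{with }\varepsilon=N^{-C\log(2m)}.
$$

*If $\mathcal F$ is closed under relaxation, one may take $\varepsilon=N^{-76}$.*

**Proof.** Let $\ell$ be the least integer with $2^\ell>m$. Put $\tau_k=Q^{-k}$ and $\rho=\tau_\ell^3$. Let $\omega$ be uniform on the cube $\widetilde\Omega$ of Proposition 3. Let $\kappa^*$ be the largest value of $\kappa(\tau_\ell)$ among the calm solutions with $\|(u,w)-\omega\|<\rho$, and put $\kappa^*=0$ if there are none.

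Suppose that such a solution has $\kappa(\tau_\ell)\ge j\ge1$. Since $\kappa(\tau_0)<2^\ell$, there is some $k<\ell$ with $\kappa(\tau_{k+1})\ge\kappa(\tau_k)/2$. Also $\kappa(\tau_k)\ge j$. Proposition 5 gives

$$
\operatorname{Prob}\{\kappa^*\ge j\}\le\ell\sum_{j'\ge j}N^{-15j'}\le N^{-13j}.
$$

For two solutions with shifted parameters within $\rho$ of $\omega$, the right side of (2.3) is less than $\tau_\ell^2$. As in the argument following (4.3), they have the same regime if they have the same set $J(\tau_\ell)$. Thus $\widetilde{\mathcal N}_\rho\le N^{\kappa^*}$, and

$$
E_{\widetilde\Omega}\,\widetilde{\mathcal N}_\rho\le1+\sum_{j\ge1}N^{-12j}\le1+N^{-11}.
$$

Proposition 3 proves the first assertion, because $\ell\le\log(2m)$.

Suppose now that $\mathcal F$ is closed under relaxation. Let $\mathcal F_1$ consist of the members whose inactive slacks are all at least $\gamma$. For each regime, the parameters of $\mathcal F_1$ include a translate of those of $\mathcal F$ by a vector of maximum norm at most $\gamma$. We may therefore replace $\mathcal F$ by $\mathcal F_1$ if we increase the half-side of $\Omega$ by $\gamma$. This costs a factor of at most $1+N^{-9}$.

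Take $\rho=N^{-32}$. For two members of $\mathcal F_1$ with shifted parameters within $\rho$ of one point, the right side of (2.3) is less than $\gamma$. They thus have the same regime, and $\widetilde{\mathcal N}_\rho\le1$. Apply Proposition 3. ∎

## 5. Families of problems and marginal values

We now restore $\theta$. Following a device in [15, Section 1], we treat it as a variable fixed by additional equations. The counts below are Lebesgue measurable, since they are defined by projections of Borel sets.

**Proof of Theorem 2.** Minimize over $(x,\theta')\in X\times[-1,2]^d$, with the additional constraints

$$
\theta_k'+u_{m+k}=0\qquad(k=1,\dots,d).
$$

The new problem has no parameter $\theta$, has $m+d$ constraints, and is $N^3$-bounded.

Let $x$ be an interior optimal solution of $(\mathrm P_{u,v,\theta})$, and suppose that (1.3) holds. We claim that

$$
\big((u,-\theta),\ (v,0),\ (x,\theta)\big) \tag{5.1}
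$$

is a calm solution of the new problem, with constant $N^3$. If $(x',\theta')$ has maximum violation $e$, then replacing $\theta'$ by $\theta$ changes each $f_i$ by at most $N^{3/2}e$. The claim follows from (2.1), because $N^{3/2}+N(1+N^{3/2})\le N^3$.

Let $\mathcal F$ be the set of all triples (5.1), with $(u,v)$ arbitrary. Under the hypotheses of (b), it is closed under relaxation. Indeed, for fixed $\theta$ the left side of (2.1) is convex in $x'$, and relaxing inactive constraints does not change it near $x$.

Let $\varepsilon$ be the radius that Theorem 3 gives for the new problem. Extend the random vector $(u,v)$ to a vector $\omega$ by drawing the $2d$ additional coordinates uniformly from $[-\sigma,\sigma]$. In those coordinates take the grid

$$
\mathcal L=\varepsilon\mathbf Z^{2d}\cap[-3,3]^{2d}.
$$

Every regime that we must count is counted by $\mathcal N_\varepsilon(\omega+q)$ for some $q\in\mathcal L$. Each $\omega+q$ is uniform on a cube. The expected count is therefore at most $2(7/\varepsilon)^{2d}$, which proves both assertions. ∎

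**Proof of Theorem 1.** Let $x$ be an interior optimal solution of (1.2), with value $\bar p$. Every $x'\in X$ either violates a constraint or has objective value at least $\bar p$. Hence

$$
\max\Big\{f_0(x',\theta)-\bar p,\ \max_{1\le i\le m}\big(f_i(x',\theta)+u_i\big)\Big\}\ge v\cdot x', \tag{5.2}
$$

with equality at $x$.

Introduce a continuous variable $x_0\in[-N^2,N^2]$ and parameters $\alpha\in[-1,1]$ and $\pi\in[-2N^2,2N^2]$. Let $u_0,v_0$ be additional independent uniform noise. Consider the family

$$
\begin{aligned}
\text{minimize }\ &(1+\alpha)x_0-v_0x_0-v\cdot x\\
\text{subject to }\ &f_0(x,\theta)-\pi-x_0+u_0\le0,\\
&f_i(x,\theta)-x_0+u_i\le0\qquad(i=1,\dots,m).
\end{aligned}
$$

After $\alpha$ and $\pi$ are rescaled to $[0,1]$, this is an $N^3$-bounded family of the kind in Theorem 2. It has $m+1$ constraints and $d+2$ parameters.

Take $\alpha=v_0$ and $\pi=\bar p+u_0$. The point $(x,x_0)$ with $x_0=v\cdot x$ is interior and feasible, and has value 0. By (5.2), any point with maximum violation $e$ has value at least $-e$. So $(x,x_0)$ is optimal, and calmness holds with constant 1. Its regime is that of $x$, with the index 0 adjoined to the active set. Theorem 2(a) gives the bound. ∎

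**Corollary 1.** *Assume (1.1), $s=m$ and $1/N\le\sigma\le1$. Replace $f_0$ by $f_0-a_0\cdot x$ and each constraint function by $f_i-a_i\cdot x+u_i$, where all the coefficients are independent centered Gaussians of variance $\sigma^2$. The expected number of regimes of interior optimal solutions, over $\theta\in[0,1]^d$, is at most $N^{Cd\log(m+d)}$.*

**Proof.** Let $g=(a_0,\dots,a_m,u)$. Let $b=(v,\dots,v,u')$ be independent of $g$, with $(u',v)$ uniform on $[-N^{-2},N^{-2}]^{m+n}$. Then $b$ is symmetric and $|b|\le\sigma$. By Jensen's inequality, the density of $g+b$ is at least $e^{-1/2}$ times that of $g$. It therefore suffices to treat the noise $g+b$.

Given $g$, absorb it into the data. They become $N_1$-bounded with $N_1=N^2(1+|g|)$. Theorem 1 bounds the conditional expectation by $N_1^k$, where $k=Cd\log(m+d)$ and we may assume $k\ge2$. The Gaussian moment bound $(E|g|^k)^{1/k}\le\sqrt{N^2+k}$, together with $k\le CN^2$, finishes the proof. ∎

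These results also cover multiobjective problems. A Pareto optimal point for $d+1$ objectives minimizes the first objective subject to upper bounds on the other $d$. Taking those bounds as parameters, we obtain a quasi-polynomial bound, for fixed $d$, on the expected number of regimes of interior Pareto optimal points. Here all objectives and inequality constraints are perturbed as in Theorem 1 or Corollary 1.

For quadratic programs the count gives a global description of the marginal values.

**Corollary 2.** *Suppose that $f_0$ is quadratic in $(x,\theta)$, possibly indefinite, that the constraints are affine in $(x,\theta)$, and that all optimal solutions are interior. In the setting of Theorem 1 or Corollary 1, there is a list of polynomials in $\theta$ of degree at most two, of expected length at most $N^{Cd\log(m+d)}$, such that the optimal value at every feasible $\theta\in[0,1]^d$ equals one of them. The same holds in the setting of Theorem 2 at every $\theta$ satisfying (1.3), with expected length at most $N^{Cd}$ in case (b).*

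**Proof.** Fix the noise and a regime. A solution with this regime is a local minimizer on the affine space defined by its active constraints and its integer part. With suitable multipliers it is therefore a stationary point $z=(\hat x,y)$ of a Lagrangian of the form

$$
\tfrac12z\cdot Kz-b(\theta)\cdot z+q(\theta).
$$

Here $K$ is a fixed symmetric matrix, $b$ is affine and $q$ is quadratic. The value at every stationary point is $q(\theta)-\frac12b(\theta)\cdot K^+b(\theta)$, where $K^+$ is the pseudoinverse. Thus one polynomial serves for each regime. ∎

Among the parameters covered by Corollary 2, the vector of marginal values is consequently given, almost everywhere that it exists, by the gradient of a polynomial on the list.

**Example.** Some noise is indispensable. On $X=\{0,1\}^n$, minimize

$$
\Big(\sum_i2^{-i}x_i-\theta\Big)^2
$$

subject to a constraint that is never active. The data are $O(n)$-bounded, and each of the $2^n$ points is optimal for some $\theta\in[0,1]$.

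The exponent in Theorem 2 must also grow linearly with $d$. Let $n=m=kd$ and $X=[-2,2]^n$, and take

$$
f_0=\tfrac12\sum_{a=1}^d\sum_{b=1}^k\Big(x_{ab}-\theta_a+\frac b{k+1}\Big)^2,\qquad f_{ab}=-x_{ab}.
$$

Let $N$ be a sufficiently large constant multiple of $m$, and let $\sigma=1/N$. All solutions are interior and calm. Constraint $(a,b)$ is active exactly when

$$
\theta_a\le\frac b{k+1}+u_{ab}-v_{ab}.
$$

For each $a$ these $k$ thresholds are distinct points of $(0,1)$. Every realization of the noise therefore has $(k+1)^d$ regimes, which is $N^{\Omega(d)}$ when $k\ge d$. Thus the exponent in Theorem 2(b) has the right order, and that in Theorem 2(a) is within a logarithmic factor of it.

## References

[1] R. Beier and B. Vöcking, "Random knapsack in expected polynomial time", *Journal of Computer and System Sciences* 69 (2004) 306–329.

[2] A. Bemporad, M. Morari, V. Dua and E.N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems", *Automatica* 38 (2002) 3–20.

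[3] J. Bolte, A. Hochart and E. Pauwels, "Qualification conditions in semi-algebraic programming", arXiv:1705.08219 (2017).

[4] T. Brunsch and H. Röglin, "Improved smoothed analysis of multiobjective optimization", *Journal of the ACM* 62 (2015).

[5] D. Cortild and C. Cartis, "From worst-case to smoothed complexity in continuous optimization", arXiv:2611.14282 (2026).

[6] J. Gauvin, "The generalized gradient of a marginal function in mathematical programming", *Mathematics of Operations Research* 4 (1979) 458–463.

[7] S.A. Goreinov and E.E. Tyrtyshnikov, "The maximal-volume concept in approximation by low-rank matrices", *Contemporary Mathematics* 280 (2001) 47–51.

[8] R. Jensen, "The maximum principle for viscosity solutions of fully nonlinear second order partial differential equations", *Archive for Rational Mechanics and Analysis* 101 (1988) 1–27.

[9] X. Jiang, C. He, M. Hong and S. Zhang, "On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem", arXiv:2605.14409 (2026).

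[10] J.A. Kelner and D.A. Spielman, "A randomized polynomial-time simplex algorithm for linear programming", *Proceedings of the 38th ACM Symposium on Theory of Computing* (2006) 51–60.

[11] Y. Li and Y. Singer, "The well-tempered lasso", *Proceedings of the 35th International Conference on Machine Learning* (2018).

[12] G.J. Minty, "Monotone (nonlinear) operators in Hilbert space", *Duke Mathematical Journal* 29 (1962) 341–346.

[13] A. Moitra and R. O'Donnell, "Pareto optimal solutions for smoothed analysts", *SIAM Journal on Computing* 41 (2012) 1266–1284.

[14] K.G. Murty, "Computational complexity of parametric linear programming", *Mathematical Programming* 19 (1980) 213–219.

[15] R.T. Rockafellar, "Marginal values and second-order necessary conditions for optimality", *Mathematical Programming* 26 (1983) 245–286.

[16] H. Röglin and S.-H. Teng, "Smoothed analysis of multiobjective optimization", *Proceedings of the 50th IEEE Symposium on Foundations of Computer Science* (2009) 681–690.

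[17] D.A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time", *Journal of the ACM* 51 (2004) 385–463.

[18] J.E. Spingarn and R.T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming", *Mathematics of Operations Research* 4 (1979) 425–430.
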